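# A SHORT PROOF OF CONVERGENCE FOR THE MONTE CARLO INVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** LePage, Podgórski and Ryznar seek positive solutions of linear integral equations by maximizing an expected logarithm with a Monte Carlo algorithm. We give a short, self-contained proof of their convergence theorem. For finitely many nonnegative constraints with positive sum, and under their step size conditions, the averaged iterates almost surely approach the set of maximizers over the simplex. One calculation covers both the plain algorithm, which assumes bounded ratios of the constraints, and the smoothed algorithm, which does not. It uses no relative entropy, Hoeffding bound or imported regret estimate. It also allows larger steps, and shows that the underlying weights converge to the same set without averaging. A short proof of their existence criterion is included.

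*Key words and phrases.* inverse problem, log-optimal portfolio, exponentiated gradient algorithm, almost sure convergence.

## 1. Introduction

Let $g_1,\dots,g_N$ be nonnegative measurable functions on a measure space $(\Omega,\mathcal F,\mu)$, and let $c_1,\dots,c_N>0$. The inverse problem asks for a positive $f$ with $\int g_if\,d\mu=c_i$ for all $i$. Fix a probability measure $P$ equivalent to $\mu$ and put $X_i=g_i/c_i$. Any positive random variable $X^*$ such that
$$E(X_i/X^*)=1,\qquad i=1,\dots,N,$$
yields the solution $f=\frac{dP}{d\mu}/X^*$.

LePage, Podgórski and Ryznar [6] look for $X^*$ as a log-optimal combination of the $X_i$. Over the simplex they compute it by a variable step version of the exponentiated gradient algorithm [4]. We take their main theorem to be the convergence of this procedure (Propositions 3 and 4 and Corollary 3 of [6]), and prove it as Theorem 2. The proof rests on $1+x\le e^x$ and on
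$$(y+Na)^2\le (y+a)(y+N^2a),\qquad y,a\ge0, \tag{1}$$
which is just $2N\le 1+N^2$. Their other principal result, the existence criterion (Theorems 3 and 4 of [6]), is Theorem 1 below. Their result on increasing families of constraints is not needed, and their search outside the simplex is not considered. Earlier proofs are discussed in Subsections 2.4 and 3.4.

## 2. Inverse problem

**2.1. The projection density.** Let $\mathcal L$ be a convex set of nonnegative random variables. Following [6], a positive $X^*\in\mathcal L$ is a *projection density* (PD) of $\mathcal L$ if $E\ln(X/X^*)\le0$ for all $X\in\mathcal L$.

Throughout, $\mathbf X=(X_1,\dots,X_N)$ is nonnegative and $\overline X=(X_1+\dots+X_N)/N>0$ a.s. Write $\mathbf 1=(1,\dots,1)$ and $u=\mathbf 1/N$. Let $\Pi^+$ be the set of probability vectors in $\mathbb R^N$, and define the closed convex sets
$$K=\{v\in\mathbb R^N: v\cdot\mathbf X\ge0\text{ a.s.}\},\qquad \Pi_{\mathbf X}=\{\pi\in K:\pi\cdot\mathbf 1=1\}.$$
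The *simplex* $\mathcal L^+_{\mathbf X}$ and the *extended simplex* $\mathcal L_{\mathbf X}$ consist of the variables $\pi\cdot\mathbf X$ with $\pi\in\Pi^+$ and $\pi\in\Pi_{\mathbf X}$, respectively. For finite $N$ both are closed under convergence in probability. Put
$$J(v)=E\ln(v\cdot\mathbf X/\overline X),\qquad v\in K.$$

Dividing $\mathbf X$ by $\overline X$ changes neither $K$, nor $J$, nor any of the ratios used below. **We therefore assume $\overline X=1$.** Then $v\cdot\mathbf X\le N\max_i|v_i|$. Hence $J<\infty$, and $J$ is upper semicontinuous by Fatou's lemma. Moreover $J$ is concave and $J(u)=0$.

**2.2. Basic properties.** The following fact, from Theorem 1 of [6], links the PD to the inverse problem.

**Proposition 1.** *A PD $X^*$ of a convex set $\mathcal L$ is unique and satisfies $E(X/X^*)\le1$ for $X\in\mathcal L$. Equality holds if $X^*-t(X-X^*)\in\mathcal L$ for some $t>0$.*

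*Proof.* Let $V=X/X^*-1\ge-1$. For $0<t\le1/2$, the variable $t^{-1}\ln(1+tV)$ has nonpositive mean and is at least $-2\ln2$. It increases to $V$ as $t\downarrow0$, so $EV\le0$. Applying this to $X^*-t(X-X^*)$ gives the equality statement. The ratio $R$ of two PDs satisfies $E(R+1/R)\le2$, so $R=1$ a.s. □

*Remark 1.* For the PD $\pi^*\cdot\mathbf X$ of the simplex, equality holds at $X=X_i$ whenever $\pi_i^*>0$. For the PD of the extended simplex, it holds whenever $X/X^*$ is bounded. The latter statement uses the finiteness of $N$ (see Example 2 in the Appendix).

**2.3. Existence for finitely many constraints.**

**Theorem 1.** *Under the assumptions of Subsection 2.1, the PD of $\mathcal L^+_{\mathbf X}$ exists. Each of the following conditions implies the next, and all four are equivalent if the random variables $X_1,\dots,X_N$ are linearly independent.*

*(i): $\Pi_{\mathbf X}$ is compact.*

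*(ii): The PD of $\mathcal L_{\mathbf X}$ exists.*

*(iii): $J$ is bounded above on $\Pi_{\mathbf X}$.*

*(iv): No $\pi,\pi'\in\Pi_{\mathbf X}$ satisfy both $\pi\cdot\mathbf X\ge\pi'\cdot\mathbf X$ a.s. and $P(\pi\cdot\mathbf X>\pi'\cdot\mathbf X)>0$.*

*Proof.* On either $\Pi^+$ or $\Pi_{\mathbf X}$, a vector $\pi^*$ maximizes $J$ exactly when $\pi^*\cdot\mathbf X$ is the corresponding PD. Indeed, either property, tested against $u$, gives $J(\pi^*)\ge0$. Then $\ln(\pi^*\cdot\mathbf X)$ is integrable, and
$$E\ln(\pi\cdot\mathbf X/\pi^*\cdot\mathbf X)=J(\pi)-J(\pi^*).$$
This proves *(ii)* ⇒ *(iii)*. Since an upper semicontinuous function attains its maximum on a compact set, it also proves the first assertion and *(i)* ⇒ *(ii)*.

*(iii)* ⇒ *(iv)*. If such a pair exists, put $v=\pi-\pi'$. Then $u+tv\in\Pi_{\mathbf X}$ for $t>0$, and $J(u+tv)=E\ln(1+t\,v\cdot\mathbf X)\uparrow\infty$ as $t\to\infty$.

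*(iv)* ⇒ *(i)*. If the closed set $\Pi_{\mathbf X}$ is not compact, it contains vectors $\pi^n$ with $\|\pi^n\|\to\infty$. A limit point $v$ of $\pi^n/\|\pi^n\|$ satisfies $v\in K$, $v\cdot\mathbf 1=0$ and $v\ne0$. By linear independence $P(v\cdot\mathbf X>0)>0$, so the pair $u+v$, $u$ violates *(iv)*. □

**2.4. Connections with arbitrage theory.** Theorem 1 is a one-period equivalence between absence of arbitrage and existence of a log-optimal portfolio; see [1, Theorem 3.3], [5] and [2, Section 2]. The arguments by semicontinuity, unbounded directions and difference quotients are standard there, and no novelty is claimed for them. The saving comes from making the normalization $\overline X=1$, taken from Section 3 of [6], at the outset. It removes the chain of three lemmas and two theorems that gives existence in [6]. It also removes the approximating utilities used in the more general setting of [2, Theorem 2.9].

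## 3. Monte Carlo solution over the simplex

**3.1. The algorithm and its convergence.** Let $J^*$ be the maximum of $J$ on $\Pi^+$, and let $\Pi^*$ be the compact set on which it is attained. Rescaling shows that
$$J(v)\le J^*+\ln(v\cdot\mathbf 1)\qquad\text{for nonzero } v\in[0,\infty)^N. \tag{2}$$

Let $M=\max_iX_i$, and let $r\in[0,1]$ satisfy $\min_iX_i\ge rM$ a.s. The value $r=0$ is always available. Choose deterministic steps $\eta_j>0$ and smoothing levels $a_j\in[0,1]$ such that $\rho_j=\max(r,a_j)>0$.

Let $\mathbf X^1,\mathbf X^2,\dots$ be independent copies of $\mathbf X$, with largest coordinates $M_1,M_2,\dots$. Starting from $q^1=u$, define
$$\widetilde{\mathbf X}^j=(1-a_j)\mathbf X^j+a_jM_j\mathbf 1,\qquad G^j=\frac{\widetilde{\mathbf X}^j}{q^j\cdot\widetilde{\mathbf X}^j},\qquad q_i^{j+1}=\frac{q_i^j\,e^{\eta_jG_i^j}}{Z_j}, \tag{3}$$
where $Z_j=\sum_iq_i^je^{\eta_jG_i^j}$. The output at time $j$ is
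$$\pi^j=(1-a_j)q^j+a_ju.$$
The plain algorithm is the case $a_j=0$. Put $\varepsilon_j=\eta_j(e^{\eta_j/\rho_j}-1)$.

**Theorem 2.** *In this setting assume that*
$$\sum_j(\varepsilon_j+\eta_ja_j)<\infty. \tag{4}$$

*(i): The series $\sum_j\eta_j(J^*-J(\pi^j))$ is a.s. finite. In fact,*
$$E\sum_j\eta_j\big(J^*-J(\pi^j)\big)\le2\ln N+\sum_j(2\varepsilon_j+N^2\eta_ja_j).$$

*(ii): Suppose also that $\sum_j\eta_j=\infty$, and let $h>0$. There are $k_n\le n$ with $\bar\eta_n=\sum_{j=k_n}^n\eta_j\to h$. For any such choice, the averages $\bar\pi^n=\bar\eta_n^{-1}\sum_{j=k_n}^n\eta_j\pi^j$ satisfy*
$$J(\bar\pi^n)\to J^*\quad\text{and}\quad\operatorname{dist}(\bar\pi^n,\Pi^*)\to0\qquad\text{a.s.}$$

*Proof.* *(i)*: The coordinates of $\widetilde{\mathbf X}^j$ lie in $[\rho_jM_j,M_j]$, so $0\le G_i^j\le1/\rho_j$. Also $q^j\cdot G^j=1$. Since $e^x\le1+xe^x$,
$$\ln Z_j\le Z_j-1\le\eta_je^{\eta_j/\rho_j}=\eta_j+\varepsilon_j. \tag{5}$$
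By (3),
$$0\ge\ln q_i^{n+1}=-\ln N+\sum_{j\le n}(\eta_jG_i^j-\ln Z_j).$$
Averaging over $i$ with weights $\pi^*\in\Pi^*$ and using (5) gives
$$\sum_{j\le n}\eta_j(\pi^*\cdot G^j-1)\le\ln N+\sum_{j\le n}\varepsilon_j. \tag{6}$$

We now bound the mean of the $j$th term from below. Condition on $\mathbf X^1,\dots,\mathbf X^{j-1}$, which fixes $q^j$, and drop the index $j$. Put $y=(1-a)q\cdot\mathbf X$ and $v=(1-a)q+N^2a\,u$. Since $M\le N$ and $u\cdot\mathbf X=1$, inequality (1) gives
$$(q\cdot\widetilde{\mathbf X})^2\le(y+Na)^2\le(y+a)(y+N^2a)=(\pi\cdot\mathbf X)(v\cdot\mathbf X).$$
All these factors are bounded and at least $\rho$. Taking logarithms and using (2),
$$2E\ln(q\cdot\widetilde{\mathbf X})\le J(\pi)+J(v)\le J(\pi)+J^*+N^2a.$$
Because $t-1\ge\ln t$ and $\widetilde{\mathbf X}\ge\mathbf X$ coordinatewise,
$$E(\pi^*\cdot G-1)\ge J^*-E\ln(q\cdot\widetilde{\mathbf X})\ge\tfrac12\big(J^*-J(\pi)-N^2a\big).$$
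Insert this into the expectation of (6) and let $n\to\infty$. As $J^*-J(\pi^j)\ge0$, monotone convergence yields *(i)*.

*(ii)*: We have $\eta_j^2\le\varepsilon_j\to0$. So for large $n$ one may take $k_n$ to be the largest $k$ with $\sum_{j=k}^n\eta_j\ge h$. Any choice with $\bar\eta_n\to h$ has $k_n\to\infty$, because $\sum_j\eta_j=\infty$. By concavity and *(i)*,
$$0\le J^*-J(\bar\pi^n)\le\bar\eta_n^{-1}\sum_{j\ge k_n}\eta_j\big(J^*-J(\pi^j)\big)\to0\qquad\text{a.s.}$$
By upper semicontinuity, every limit point of $\bar\pi^n$ lies in $\Pi^*$. □

*Remark 2.* By uniqueness, all vectors in $\Pi^*$ represent the same PD $X^*$ of the simplex. Hence, for almost every run of the algorithm, $\bar\pi^n\cdot\mathbf X\to X^*$ $P$-a.s. If some vector in $\Pi^*$ has only positive coordinates, this limit solves the inverse problem by Remark 1.

**3.2. The original hypotheses.** We check that Theorem 2 contains the convergence statements of [6] in full. Their Corollary 3 is part *(ii)* with $h=1$, once (4) is verified under the hypotheses of their two propositions.

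Proposition 3 of [6] assumes $a_j=0$, $r>0$ and $\sum_j\eta_j^2<\infty$. Then $\varepsilon_j=O(\eta_j^2)$, so (4) holds.

Proposition 4 of [6] assumes $0<\alpha_j<N$ and
$$\sum_j(\eta_j^2/\alpha_j^2+\eta_j\alpha_j)<\infty. \tag{7}$$
Its input is $(1-\alpha_j/N)\mathbf X^j+\alpha_jM_j\mathbf e$ and its output is $(1-\alpha_j/N)q^j+(\alpha_j/N)\mathbf e$, where $\mathbf e$ is described as a unit vector. There are two natural readings.

- If $\mathbf e=u$, which keeps the output in $\Pi^+$, this is (3) with $a_j=\alpha_j/N$.
- If $\mathbf e=\mathbf 1$, the input and output are $s_j\widetilde{\mathbf X}^j$ and $s_j\pi^j$, where $s_j=1+\alpha_j-\alpha_j/N\in[1,N]$ and $a_j=\alpha_j/s_j$.

In both cases $\alpha_j/N\le a_j\le\alpha_j$. Thus $\sum_j\eta_ja_j<\infty$, the numbers $x_j=\eta_j/a_j$ are square summable, and $\varepsilon_j\le x_j(e^{x_j}-1)=O(x_j^2)$. This gives (4).

The factors $s_j$ of the second reading are harmless. They cancel in $G^j$. They change $J(\pi^j)$ by $\ln s_j\in[0,\alpha_j]$, so the series in *(i)* still converges absolutely. They add to $\bar\pi^n$ a nonnegative vector tending to zero, so by (2) the limits in *(ii)* are unchanged.

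*Remark 3.* Condition (4) is strictly weaker than (7). Even for $r=0$, Theorem 2 applies to $\eta_j=j^{-\gamma}$ and $a_j=\sqrt{\eta_j}$ with $2/3<\gamma\le1$. Condition (7) forces $\gamma>3/4$, since $\eta^2/\alpha^2+2\eta\alpha\ge3\eta^{4/3}$.

**3.3. Convergence without averaging.** Example 1 of [6] reports that averaging makes little numerical difference, while convergence is proved there only for averages. Estimate (5) shows that averaging can be dropped.

**Corollary 1.** *If (4) holds and $\sum_j\eta_j=\infty$, then $\operatorname{dist}(q^n,\Pi^*)\to0$ a.s. The same holds for $\pi^n$ if in addition $a_n\to0$.*

*Proof.* Fix $h>0$, and average the $q^j$ as in Theorem 2*(ii)* to obtain $\bar q^n$. Since $\sum_j\eta_ja_j<\infty$, we have $\bar q^n-\bar\pi^n\to0$. By (3) and (5), $q^{j+1}\ge e^{-\eta_j-\varepsilon_j}q^j$ coordinatewise, and therefore $q^n\ge e^{-h-o(1)}\bar q^n$.

So, almost surely, every limit point $q$ of $q^n$ satisfies $q\ge e^{-h}p$ for some $p\in\Pi^*$. As $p$ and $q$ are probability vectors, $\|q-p\|_1\le2h$. Now let $h\to0$ along a sequence. The last assertion follows from $\|\pi^n-q^n\|_1\le2a_n$. □

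**3.4. Connections with on-line portfolio selection.** The update and the idea of smoothing are due to Helmbold, Schapire, Singer and Warmuth [4]. The variable steps, the passage to expectations and the window averages follow [6]. The derivation of (6) is the classical weight argument of [7] and [3]. Passing from averages to iterates by slow variation, as in Corollary 1, is a familiar device of stochastic approximation.

The proof in [6] tracks a relative entropy and imports two inequalities from [4]. The first is a one-step entropy estimate based on a Hoeffding-type bound. Here the identity $q^j\cdot G^j=1$ reduces that step to the single line (5). The second compares smoothed and unsmoothed returns pointwise. With the smoothing constants of [6] it does not hold for all weights (Example 1 below). Here it is replaced by (1) and (2), which compare expected returns at the cost of a factor 2. We have not seen this step elsewhere.

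The exponent $2/3$ in Remark 3 corresponds to the $T^{2/3}$ regret bound that Tsai, Cheng and Li [8] proved for the smoothed algorithm of [4] with constant steps. Their analysis goes through mirror descent, relative smoothness and self-concordance, none of which is needed for Theorem 2.

## 4. Appendix

The following examples explain two departures from [6]. Neither is used in the proofs.

*Example 1.* The proof of Proposition 4 in [6] bounds
$$\ln\frac{\pi^*\cdot\mathbf X}{\pi\cdot\mathbf X}-\ln\frac{\pi^*\cdot\widetilde{\mathbf X}}{q\cdot\widetilde{\mathbf X}}$$
by $2\alpha$. Let $\mathbf X$ equal $(2,0)$ or $(0,2)$ with equal probabilities, so that $\pi^*=u$. At $\mathbf X=(2,0)$ we have $\widetilde{\mathbf X}=(2,2a)$. As $q\to(0,1)$, the displayed difference tends to $\ln(2/(1+a))$, which exceeds $2\alpha$ for small $\alpha$. The factor $s$ of Subsection 3.2 changes the difference by at most $\alpha$, so the bound fails under both readings.

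*Example 2.* For infinitely many constraints, [6] defines the extended simplex as a closure in probability. Theorem 1*(ii)* there asserts $E(X/X^*)=1$ for all its elements $X$ with $X/X^*$ bounded. Take $X_n=n\mathbf 1_{(0,1/n)}$, $n\ge1$, on $(0,1)$ with Lebesgue measure. By Fatou's lemma every element of the extended simplex has mean at most one, so $X^*=X_1=1$ is the PD by Jensen's inequality. But $X=0=\lim_nX_n$ belongs to the closure, and $E(X/X^*)=0$. Thus the second statement of Remark 1 does not extend to arbitrary infinite families.
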